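# A Short Proof of the Error Bound for Constrained Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Lee, Jang, Poupart and Kim, which bounds the error of solving a constrained Bayesian reinforcement learning problem on finitely many beliefs. We prove it from Bayes' rule, the triangle inequality and one coin toss, without dynamic programming or duality. The proof gives half of the original bound and needs strict feasibility only in the exact problem. A two-state example shows that the new constant is optimal for general beliefs.

## 1 Introduction

A reinforcement learning agent must act before it knows its environment. Bayesian reinforcement learning (BRL) turns this into a planning problem whose state includes a belief over the unknown dynamics [Duff, 2002]. Safety can then be expressed by budgets on expected costs, as in a constrained Markov decision process (CMDP) [Altman, 1999].

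Since infinitely many beliefs are reachable, Lee *et al.* [2017] keep a finite set and let each posterior "slip" to an $\epsilon$-close member of it. Their main result, Theorem 2, states that the optimal value changes by at most

$$\frac{\gamma(\tau-\tau\gamma+C_{\max})R_{\max}}{\tau(1-\gamma)^3}\,\epsilon, \tag{1}$$

where $\tau$ is the slack in the budgets. Theirs is the only proof we know of. It passes through four lemmas and an intermediate theorem. It uses the $\alpha$-function representation of optimal values, Bellman contraction, strong duality for an infinite linear program (LP), and a bound on the Lagrange multipliers.

Another route is to compare two models one policy at a time, as in the simulation lemma [Kearns and Singh, 2002] and its versions under partial observability, e.g. [Lee *et al.*, 2023, Lemma E.1]. McAllester and Singh [1999] do this for approximate belief updates. They show that the expected belief error grows linearly in time, and then accumulate that error over the horizon. The result is of order $\epsilon/(1-\gamma)^3$ before any constraint is considered, which is a factor $1/(1-\gamma)$ too large to yield (1). For constrained problems, Zaccaria *et al.* [2026] follow the same two steps as we do, comparing policies and then optima. They treat finite history windows under a filter stability assumption, and their second step uses a dual multiplier.

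In this paper, we track a single quantity: the error in the *joint* law of the history and the unknown dynamics. A transition cannot increase it, and a slip adds at most $\epsilon$. This controls the reward and all costs of every policy at once. We then restore feasibility by mixing in a strictly feasible policy, a standard device for CMDPs (see, e.g., [Liu *et al.*, 2021]).

## 2 Background

The environment has finite state and action sets $S$ and $A$, an initial state $s_0$, and a discount factor $\gamma\in[0,1)$. The reward $R(s,a)\in[0,R_{\max}]$, the costs $C_k(s,a)\in[0,C_{\max}]$ and the budgets $c_k$, for $k=1,\dots,K$, are known. The transition probabilities $\theta^{sas'}$ are unknown, and $\theta$ is drawn once from a prior $b_0$.

A *belief* is a probability density with respect to a fixed measure $d\theta$. Products of Dirichlet densities are one example. The posterior $b^{sas'}$ after a transition $(s,a,s')$ is defined by Bayes' rule:

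$$b(\theta)\,\theta^{sas'}=\mathbb{E}_b[\theta^{sas'}]\;b^{sas'}(\theta). \tag{2}$$

If $\mathbb{E}_b[\theta^{sas'}]=0$, we set $b^{sas'}=b$, and (2) still holds almost everywhere.

A *policy* chooses each action as a function of the history and an independent random seed. This is the usual class of randomized, history-dependent policies. For a function $F$ on $S\times A$, let

$$V_F^\pi=\mathbb{E}_\pi\Big[\sum_{t\ge0}\gamma^tF(s_t,a_t)\Big],$$

where the expectation includes $\theta\sim b_0$. The *exact problem* has optimal value

$$V_R^*=\sup\{V_R^\pi : V_{C_k}^\pi\le c_k\ \ \forall k\}.$$

## 3 Constrained BRL with Finitely Many Beliefs

### 3.1 The Approximate Problem

We recall the construction of Lee *et al.* [2017]. Let $\widehat B$ be a finite set of beliefs containing $b_0$, whose elements we call *nodes*. For each $b\in\widehat B$ and each $(s,a,s')$, let $W(\cdot|b^{sas'})$ be any distribution on $\widehat B$ such that

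$$W(b'|b^{sas'})>0\quad\Longrightarrow\quad\int|b'(\theta)-b^{sas'}(\theta)|\,d\theta\le\epsilon. \tag{3}$$

The *approximate problem* is the CMDP on $S\times\widehat B$ that starts at $(s_0,b_0)$, has the same rewards, costs and budgets, and moves according to

$$\widehat T(s',b'|s,b,a)=\mathbb{E}_b[\theta^{sas'}]\;W(b'|b^{sas'}). \tag{4}$$

We write $\widehat V_F^\pi$ and $\widehat V_R^*$ for its values. This finite CMDP is the one that their algorithm solves by linear programming.

### 3.2 A Common Set of Policies

Let the agent also keep a node in the exact problem. It starts at $b_0$, and after each real transition it draws $b_{t+1}\sim W(\cdot|b_t^{s_ta_ts_{t+1}})$. This leaves the achievable values unchanged, since a policy can ignore the nodes or generate them from its own seed. Both problems now have histories

$$h=(s_0,b_0,a_0,\dots,s_t,b_t),$$

and hence the same policies. Throughout, $b_t$ denotes the node, which need not be the true posterior.

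## 4 Theoretical Analysis

We first compare the two problems under a fixed policy. Let

$$\eta=\frac{\gamma\epsilon}{2(1-\gamma)^2}.$$

**Lemma 1.** *For every policy $\pi$ and every $F:S\times A\to[0,F_{\max}]$,*

$$|V_F^\pi-\widehat V_F^\pi|\le\eta F_{\max}.$$

*Proof.* By conditioning on the seed, we may take $\pi$ to be deterministic. Let $h$ be a $t$-step history ending in $(s,b)$. Write $p_t(h,\theta)$ for the joint density of $h$ and $\theta$ in the exact problem, and $\widehat p_t(h)$ for the probability of $h$ in the approximate problem. Define

$$e_t(h,\theta)=p_t(h,\theta)-\widehat p_t(h)\,b(\theta),\qquad \|e_t\|=\sum_h\int|e_t(h,\theta)|\,d\theta .$$

Extend $h$ to $h'=(h,a,s',b')$ with $a=\pi(h)$. Given $\theta$, this step has probability $m=\theta^{sas'}W(b'|b^{sas'})$ in the exact problem. Then

$$\begin{aligned}
m\,p_t(h,\theta)&=p_{t+1}(h',\theta),\\
m\,\widehat p_t(h)\,b(\theta)&=\widehat p_{t+1}(h')\,b^{sas'}(\theta) &&\text{(by (2) and (4)).}
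\end{aligned}$$

Subtracting gives

$$e_{t+1}(h',\theta)=m\,e_t(h,\theta)+\widehat p_{t+1}(h')\big[b^{sas'}(\theta)-b'(\theta)\big]. \tag{5}$$

Since $\sum_{s',b'}m=1$ for each $(h,\theta)$, the triangle inequality and (3) give $\|e_{t+1}\|\le\|e_t\|+\epsilon$. As $e_0=0$, we obtain $\|e_t\|\le t\epsilon$.

Now $\int e_t(h,\theta)\,d\theta$ is the difference between the two probabilities of $h$. These differences sum to zero, so their positive and negative parts each total at most $t\epsilon/2$. The two expectations of $F(s_t,a_t)$ therefore differ by at most $t\epsilon F_{\max}/2$. The claim follows from $\sum_t t\gamma^t=\gamma/(1-\gamma)^2$. □

The main theorem follows by mixing two policies.

**Theorem 1.** *Suppose that some policy $\pi_0$ and some $\tau>0$ satisfy $V_{C_k}^{\pi_0}\le c_k-\tau$ for all $k$, and that the approximate problem is feasible. Then*

$$|V_R^*-\widehat V_R^*|\le\frac12\cdot\frac{\gamma(\tau-\tau\gamma+C_{\max})R_{\max}}{\tau(1-\gamma)^3}\,\epsilon.$$

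*Proof.* Let $M=R_{\max}/(1-\gamma)$ and $\alpha=\eta C_{\max}/\tau$, so that the claimed bound equals $\eta R_{\max}+\alpha M$. All reward values lie in $[0,M]$, so we may assume $\alpha\le1$.

Let $(U,U')$ be $(V,\widehat V)$ in either order, and let $\pi$ be feasible for $U$. By Lemma 1, in both problems the $k$th cost of $\pi$ is at most $c_k+\alpha\tau$, and that of $\pi_0$ is at most $c_k-\tau+\alpha\tau$. Let $\mu$ toss a coin at the start, then follow $\pi_0$ with probability $\alpha$ and $\pi$ otherwise. Then

$$\begin{aligned}
U'^{\,\mu}_{C_k}&\le(1-\alpha)(c_k+\alpha\tau)+\alpha(c_k-\tau+\alpha\tau)=c_k,\\
U'^{\,\mu}_{R}&\ge U'^{\,\pi}_R-\alpha M\ge U_R^\pi-\eta R_{\max}-\alpha M &&\text{(Lemma 1).}
\end{aligned}$$

Thus $\mu$ is feasible for $U'$ and loses at most $\eta R_{\max}+\alpha M$. Taking the supremum over $\pi$, in both orders, completes the proof. □

**Remark (hypotheses).** Theorem 1 implies Theorem 2 of Lee *et al.* [2017] for every $\epsilon$ and any number of constraints. The condition on $\pi_0$ is their definition of $\tau$, given in their Lemma 4. Their statement presupposes that the approximate problem is feasible, since it refers to its optimal value. By Lemma 1, this is automatic when $\eta C_{\max}\le\tau$. Their proof also applies Lemma 4 to the multiplier of the approximate problem, which calls for slack $\tau$ in that problem too. The proof above does not need this.

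**Remark (the controller).** The process in Section 3.2 is exactly how their finite state controller is executed. Lemma 1 therefore applies to the controller itself. In the real environment, averaged over the prior, it earns at least $\widehat V_R^*-\eta R_{\max}$ and exceeds each budget by at most $\eta C_{\max}$.

## 5 An Example

This section is not needed for the proof. It shows that the constant in Theorem 1 cannot be lowered and that feasibility cannot be dropped.

### 5.1 Setup

Let $S=A=\{0,1\}$ and $s_0=0$. There are two candidate dynamics, and under candidate $i\in\{0,1\}$ every transition leads to state $i$. We identify a belief with the probability of candidate 1. For $q=\epsilon/2\in(0,1)$, take $\widehat B=\{0,q,1\}$ and $b_0=0$. The posterior $0$ slips to $q$ and the posterior $1$ stays at $1$, so (3) holds. There is one constraint, and

$$R(s,a)=a,\qquad C(s,a)=s+\tau(1-\gamma)a,\qquad c=\tau.$$

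Thus $R_{\max}=1$ and $C_{\max}=1+\tau(1-\gamma)$.

### 5.2 Results

In the exact problem the state is always $0$. Always choosing $a=0$ leaves slack $\tau$. Always choosing $a=1$ meets the budget, so $V_R^*=1/(1-\gamma)$.

In the approximate problem, $\Pr(s_t=1)=1-(1-q)^{t-1}$ for $t\ge1$ under every policy. Hence

$$\widehat V_C^\pi=D+\tau(1-\gamma)\widehat V_R^\pi,\qquad D=\frac{\gamma^2q}{(1-\gamma)(1-\gamma+\gamma q)}.$$

The slack shrinks to $\tau-D$, and the problem is infeasible if $D>\tau$. Otherwise,

$$V_R^*-\widehat V_R^*=\frac{D}{\tau(1-\gamma)}.$$

As $\epsilon\to0$, the ratio of this gap to the bound of Theorem 1 tends to $\gamma/(1+2\tau(1-\gamma))$, which tends to $1$ as $\gamma\to1$. So no smaller absolute constant can replace $1/2$.

## 6 Conclusion and Future Work

We derived the error bound of Lee *et al.* [2017], improved by a factor of two, from the identity (5) and a mixture of two policies. The matching example uses two-point beliefs and a deliberately biased slip. Whether Dirichlet beliefs with well-chosen weights $W$ allow a better dependence on $1-\gamma$ is a natural next question.
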